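# Local Integration of (Convex) Level Sets: What Remains of the Symmetry Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** A $C^1$ field of normals in $\mathbb R^n$, $n\ge3$, normalised along an orienting direction, is locally that of a pseudoconvex function exactly when its Antonelli matrix is symmetric and positive semidefinite. We determine, up to constants, what remains of this condition when the $C^1$ field is only a uniform limit of continuous fields having a continuous pseudoconvex potential near each point. The answer is angle-boundedness. The skew part of the matrix must be dominated by an absolute multiple of the symmetric part. Conversely, domination with a small dimensional constant suffices for approximation on relatively compact convex subdomains, in every Hölder norm of exponent below $1/2$. A bound on the approximating fields with an exponent above $1/2$ restores symmetry. We also construct a continuous demand function which agrees near every budget with that of a utility maximiser, and which has a revealed preference cycle of length three.

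**Keywords** Pseudoconvexity · Pseudomonotonicity · Integrability · Angle-bounded maps · Revealed preferences

**Mathematics Subject Classification** 26B25 · 47H05 · 58A30 · 91B42

## 1 Introduction

On a convex domain, a continuous map that is locally the gradient of a convex function is globally such a gradient, and this property is preserved by uniform limits.

In the convex level sets integration problem of Crouzeix, Eberhard and Ralph [1], only the direction of the gradient is given. Their differentiable theory rests on a local condition, the symmetry of a matrix. Their nondifferentiable theory rests on a nonlocal one, cyclic pseudomonotonicity. They also show that solutions need not be unique, so there is no longer a reason why local solutions should fit together.

We ask what local solvability implies by itself. Which smooth fields are limits of locally solvable ones? One might expect the answer to be the symmetric fields, if integrability is rigid, or all pseudomonotone fields, if it is flexible. Neither is correct. Symmetry is lost, but a universal inequality between the skew and symmetric parts survives.

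## 2 Statement of the Problem

### 2.1 Local Integrability

Let $n=d+1\ge3$, write $x=(y,z)\in\mathbb R^d\times\mathbb R$, and let $V\subset\mathbb R^n$ be open and convex. With the normalisation of [1], a field of normals has the form $\Gamma_Q=(Q,-1)$, where $Q:V\to\mathbb R^d$. Put
$$[x,x']:=\langle\Gamma_Q(x),x'-x\rangle=\langle Q(x),y'-y\rangle-(z'-z).$$
We call $Q$ *pseudomonotone* if $[x,x']>0$ implies $[x',x]<0$. A *cycle of length $p$* consists of points $x_0,\dots,x_p=x_0$ with $[x_i,x_{i+1}]>0$ for all $i$. A cyclically pseudomonotone map has no cycle.

A continuous $Q$ is *locally integrable* if near each point there is a continuous function $f$, strictly decreasing in $z$, whose level sets are graphs of $C^1$ functions $g$ with
$$\nabla g(y)=Q(y,g(y)).$$
We call $f$ a *local potential* and the functions $g$ its *leaves*. If the leaves can be chosen convex, $Q$ is *locally convexly integrable*. This says that the problem of [1] has a continuous g-pseudoconvex solution near each point.

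In the convex case, on a small box, $[x,x']\ge0$ implies $f(x')\ge f(x)$, and $[x,x']>0$ implies $f(x')>f(x)$. Hence the box contains no cycle. Covering a segment by such boxes shows that $Q$ is pseudomonotone on $V$. If the leaves are strictly convex, the same argument gives
$$x\ne x',\quad [x,x']\ge0\ \Longrightarrow\ [x',x]<0. \tag{1}$$

For $P$ of class $C^1$, the *Antonelli matrix* is
$$S_P:=D_yP+(\partial_zP)P^\top=A_P+W_P,$$
with $A_P$ symmetric and $W_P$ skew. Such a $P$ is locally integrable if and only if $W_P=0$, and locally convexly integrable if and only if moreover $A_P\succeq0$ [1, 2].

We write $A[\xi]=\langle A\xi,\xi\rangle$. The matrix $A+W$ is *$\kappa$-angle-bounded* (see [3]) if $A\succeq0$ and
$$|\langle W\xi,\eta\rangle|\le\kappa\,A[\xi]^{1/2}A[\eta]^{1/2}\qquad\forall\,\xi,\eta.$$

### 2.2 The Results

**Theorem 2.1** *There are an absolute constant $\kappa^*<\infty$ and constants $\kappa_n>0$ with the following properties. Let $P:V\to\mathbb R^d$ be $C^1$, and let $V_0$ be a bounded open convex set with closure in $V$.*

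1. *If $P$ is a uniform limit on $V_0$ of locally convexly integrable maps, then $S_P$ is $\kappa^*$-angle-bounded on $V_0$. This remains true if the approximating maps are only Borel, pseudomonotone, and free of cycles of length three near each point.*
2. *If $S_P$ is $\kappa_n$-angle-bounded on $V$, then $P$ is the limit in $C^\alpha(V_0)$, for every $\alpha<1/2$, of locally convexly integrable maps with strictly convex $C^2$ leaves. Without any condition on $S_P$, it is such a limit of locally integrable maps.*
3. *If $P$ is a uniform limit on $V_0$ of locally integrable maps that are bounded in $C^\alpha(V_0)$ for some $\alpha>1/2$, then $W_P=0$ on $V_0$.*

For instance, let $d=2$ and $J(y_1,y_2)=(-y_2,y_1)$. The maps $P=y+tJy$ are all pseudomonotone, and only the one with $t=0$ is integrable. They are limits of locally convexly integrable maps when $|t|\le\kappa_3$, and are not when $|t|>\kappa^*$.

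**Theorem 2.2** *For every $n\ge3$ there is a bounded, locally convexly integrable map on all of $\mathbb R^n$, with strictly convex leaves, that has a cycle of length three.*

### 2.3 Earlier Work

Hosoya [4, 5] extended the symmetry criterion to locally Lipschitz maps. At that regularity, level sets are unique. De Pascale and Pegon [6] proved that every cyclically quasimonotone operator on a separable Banach space has a quasiconvex potential. Their hypothesis excludes all cycles, whereas ours concerns only small ones.

Nonuniqueness appears in Mas-Colell [7] and in [1, Example 6.2]. Our constructions develop a device of Bonatti and Franks [8], who made several planar foliations tangent to one field by flattening them along a Cantor set. The contrast between statements 2 and 3 resembles that for isometric embeddings [9]. The proof of statement 1 uses the kinetic formulation of conservation laws [10], together with a compactness and stopping time argument of the kind familiar in geometric measure theory.

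Section 3 gives the basic construction and proves Theorem 2.2. Sections 4, 5 and 6 prove statements 2, 3 and 1 of Theorem 2.1, respectively. Section 7 treats revealed preferences. Lines parallel to the $z$-axis are called *vertical*.

## 3 Making Different Foliations Tangent

### 3.1 A Flattening Lemma

Let $H(y,z)=(y,h(y,z))$ be a smooth homeomorphism of $\mathbb R^n$ with $\theta:=\partial_zh\ge0$, and put $Z:=\{\theta=0\}$. On an open set $O$, consider a finite sum $\omega=\sum\chi_j\omega_j$ such that:

- the $\chi_j\ge0$ are Lipschitz and locally constant outside $Z$, and $\sum\chi_j>0$;
- each $\omega_j$ is a smooth closed $1$-form near the support of $\chi_j$, with $\omega_j(\partial_z)>0$.

Write $\omega=\omega(\partial_z)(dz-\langle R,dy\rangle)$, and define $Q$ on $H(O)$ by
$$Q\circ H:=\nabla_yh+\theta R. \tag{2}$$

**Lemma 3.1** *The map $Q$ is locally integrable with $C^2$ leaves. Suppose moreover that, on a unit ball in $O$, the $C^3$ norm of $h$ and the supremum and Lipschitz norms of $R$ are at most $L$. Then $Q$ and the Hessians of the leaves are bounded by $C(L,n)$ on the image of the ball, and*
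$$|Q(Hx)-Q(Hx')|\le C(L,n)\,|Hx-Hx'|^{1/2}$$
*for $x,x'$ on one vertical line in the concentric ball of radius $1/2$.*

*Proof:* Near a point $x_0$, let $f_j$ be the primitive of $\omega_j$ vanishing at $x_0$, and put $F=\sum\chi_jf_j$. Then $F$ is Lipschitz, and $dF=\omega+\sum f_j\,d\chi_j$ almost everywhere. The last sum is small near $x_0$ and vanishes outside $Z$. Hence, near $x_0$, $F$ increases in $z$ at a rate bounded below. Its level sets are therefore graphs of Lipschitz functions $\gamma$. Outside $Z$ these are smooth, with $\nabla\gamma=R$ and $D^2\gamma=S_R$.

Put $g(y)=h(y,\gamma(y))$. On $Z$ we have $\theta=0$, and also $\nabla\theta=0$ because $\theta\ge0$. Since $\gamma$ is Lipschitz and $R$ is locally bounded, $g$ is twice differentiable at these points too. Everywhere,
$$\nabla g=\nabla_yh+\theta R,\qquad D^2g=\binom{I}{R^\top}^{\!\top}D^2h\binom{I}{R^\top}+\theta S_R,$$
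where the right sides are evaluated at $(y,\gamma(y))$ and $\theta S_R$ means $0$ on $Z$. Both expressions are continuous, since $S_R$ is locally bounded outside $Z$. Thus $-F\circ H^{-1}$ is a local potential, and the first two bounds follow.

A nonnegative function with bounded $C^2$ norm satisfies $|\nabla\theta|\le C\sqrt\theta$ on the smaller ball. The vertical derivative of (2) is therefore $O(\sqrt\theta)$. Integrate it and use the Cauchy–Schwarz inequality. $\square$

The construction commutes with smooth changes of coordinates that preserve oriented vertical lines. Indeed, $Q$ is simply the tangent field of the images under $H$ of the level sets of $F$.

### 3.2 Proof of Theorem 2.2

Take first $d=2$, with coordinates $(y,s)$, and let $\vartheta$ be the polar angle of $y$.

*A vortex with an integrable core.* Choose a compact nowhere dense set $K\subset[3,4]$ of positive measure, and a smooth function $\sigma$ vanishing exactly on $K$. Put
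$$N=|y|+\cos s,\qquad \chi=|K\cap(-\infty,N)|/|K|.$$
Thus $\chi=0$ for $|y|\le2$ and $\chi=1$ for $|y|\ge5$. Let $\zeta(y)\in[0,1]$ be smooth, equal to $1$ for $2\le|y|\le5$, and supported in $1<|y|<6$. Let $\bar\sigma(y)>0$ be the mean of $\sigma(N)^2$ over a period in $s$. Set
$$\theta=1-\zeta+\zeta\,\sigma(N)^2/\bar\sigma,\qquad h=\int_0^s\theta,\qquad\omega=(1-\chi)\,ds+\chi\,(ds-d\vartheta).$$
The set $Z=\{N\in K\}$ contains no vertical segment, and $h-s$ is periodic in $s$. Lemma 3.1 gives a bounded locally integrable map $Q_0$ whose leaves have bounded Hessians, and $Q_0=\nabla\vartheta$ for $|y|\ge6$.

Let $q(y)=10+\frac14\sqrt{1+|y|^2}$. The substitution $z=q(y)+\delta s$ turns $Q_0$ into a map $Q_1$. For small $\delta>0$, its leaves are convex over $|y|<9$. Moreover, $Q_1=\nabla(q+\delta\vartheta)$ for $|y|\ge6$.

*Continuation to infinity.* For $i\in\mathbb Z$, let $\nu_i$ be the unit vector of angle $2\pi i/3$, and put $m_i(y)=\langle\nu_i,y\rangle+2\pi i\delta/3$.

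We use the regularised maximum $\mathbb E\max_i(t_i+\delta\xi_i/2)$, where the $\xi_i$ are independent with a smooth even density supported in $[-1,1]$. It is smooth, convex and nondecreasing in $(t_i)$. It commutes with the addition of a constant, and it ignores any argument lying more than $\delta$ below the largest.

On the universal cover of $\{|y|>6\}$, let $F$ be the regularised maximum of $q+\delta\vartheta$ and of those $m_i$ for which $|\vartheta-2\pi i/3|<\pi/2$. For small $\delta$ we have the following.

- The argument $m_i$ is ignored when $|\vartheta-2\pi i/3|$ is near $\pi/2$.
- Only $q+\delta\vartheta$ counts for $|y|<9$.
- The argument $q+\delta\vartheta$ is ignored for $|y|\ge50$, and is locally convex for $6<|y|\le50$.

Thus $F$ is smooth and locally convex, and it increases by $2\pi\delta$ in one turn. Its gradient is single valued and bounded. Let $Q$ equal $Q_1$ for $|y|<9$ and $\nabla F$ for $|y|>6$. This map is locally convexly integrable.

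*The cycle.* Choose $y_i=y_{i+3}$ far out near the ray of angle $(2i-1)\pi/3$, with $m_i(y_i)-m_{i-1}(y_i)=3\delta/2$. Then $\nabla F(y_i)=\nu_i$, and
$$\sum_{i=0}^2\langle\nu_i,y_{i+1}-y_i\rangle=\sum_{i=0}^2\Big(m_{i+1}(y_{i+1})-m_i(y_i)-\tfrac32\delta\Big)=\big(2\pi-\tfrac92\big)\delta>0.$$
We can therefore choose $z_i=z_{i+3}$ with $z_{i+1}-z_i<\langle\nu_i,y_{i+1}-y_i\rangle$. The points $(y_i,z_i)$ form a cycle.

Finally, for any $d\ge2$, regard the leaves as functions of $y\in\mathbb R^d$ and add $\delta'\sqrt{1+|y|^2}$ to each of them. They become strictly convex, and the cycle persists for small $\delta'>0$. $\square$

In summary: *continuous pseudoconvex potentials may exist near every point although no global potential exists, continuous or not.*

## 4 Approximation by Locally Integrable Maps

**Proposition 4.1** *Let $P$ be smooth on $V$. Let $G$ be a smooth field of positive definite matrices with $|\langle W_P\xi,\eta\rangle|\le G[\xi]^{1/2}G[\eta]^{1/2}$. For small $\varepsilon>0$ there are locally integrable maps $Q_\varepsilon$ on $V_0$, bounded in $C^{1/2}(V_0)$, such that $|Q_\varepsilon-P|=O(\varepsilon)$. Their leaves are $C^2$ and satisfy, at every point,*
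$$-C_nG\preceq D^2g-A_P\preceq C_nG,$$
*where $C_n$ depends only on $n$.*

*Proof:* Fix open sets $V_0\Subset V_1\Subset V_2\Subset V$. Let $\beta_r$ be the Euclidean ball of radius $r$ about the origin in the variables $(u,s)\in\mathbb R^d\times\mathbb R$.

*Charts.* For $x=(y,z)\in\overline{V_2}$, put $E=G(x)^{-1/2}$ and
$$T_x(u,s):=\Big(y+\varepsilon Eu,\ z+\varepsilon\langle P(x),Eu\rangle+\varepsilon^2\big(s+\tfrac12A_P(x)[Eu]\big)\Big).$$
Fix $r$, suppose that $T_x(\beta_r)$ meets $T_{x'}(\beta_r)$, and put $(u',s')=T_x^{-1}(x')$. Then $x'-x=O(\varepsilon)$, so that $P(x')-P(x)=O(\varepsilon)$ and $(u',s')=O(1)$. Consequently
$$P(x')=P(x)+\varepsilon S_P(x)Eu'+O(\varepsilon^2).$$
Substitution gives, with all derivatives on bounded sets,
$$T_x^{-1}T_{x'}(u,s)=\big(u'+u,\ s'+s+\langle EW_P(x)Eu',u\rangle\big)+O(\varepsilon). \tag{3}$$
Since $\|EW_PE\|\le1$, it follows that $|(u',s')|\le4r+2r^2+O(\varepsilon)$.

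Take a maximal family $x_1,\dots,x_N\in\overline{V_2}$ for which the sets $T_j(\beta_{1/10})$ are disjoint, where $T_j=T_{x_j}$. By the last inequality, the sets $T_j(\beta_{1/2})$ cover $\overline{V_2}$. By (3) and a comparison of volumes, each $T_x(\beta_2)$ meets at most $N_n$ of the sets $T_j(\beta_4)$, with $N_n$ depending only on $n$.

*The model.* Fix $\eta>0$ with $6\sqrt\eta\,N_n\le1/4$. Let $K\subset[1,1+\eta]$ be compact, nowhere dense and of positive measure. Let $\sigma:\mathbb R\to[0,1]$ be smooth, vanish exactly on $K$, and equal $1$ outside $[1-\eta,1+2\eta]$. Let $\zeta$ be a smooth probability density supported in $(2,3)$. With $\varrho=|(u,s)|$, set
$$\lambda(u)=\int\big(1-\sigma(\varrho)^2\big)\,ds,\qquad \theta_0=\sigma(\varrho)^2+\lambda(u)\zeta(s),$$
$$H_0(u,s)=\Big(u,\ s+\int_{-\infty}^s(\theta_0-1)\Big),\qquad \chi_0=|K\cap(\varrho,\infty)|/|K|.$$
The map $H_0$ is a smooth homeomorphism with critical set $\{\varrho\in K\}$. It is the identity outside $\beta_4$, and it moves points by at most $\lambda(u)\le6\sqrt\eta$. The Lipschitz function $\chi_0$ is locally constant outside the critical set, equals $1$ on $\beta_1$, and vanishes outside $\beta_2$.

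*Assembly.* Put $H_j=T_jH_0T_j^{-1}$, let $s_j$ be the last component of $T_j^{-1}$, and define
$$H=H_N\circ\dots\circ H_1,\qquad\chi_j=\chi_0\circ T_j^{-1}\circ H_{j-1}\circ\dots\circ H_1,\qquad\omega=\sum\chi_j\,ds_j.$$
By the chain rule, each $\chi_j$ is locally constant outside the critical set of $H$.

In any chart $T_x$, a point of $\beta_1$ is moved by at most $N_n$ of the successive maps $H_j$. It moves vertically, by at most $1/4$ in total. In particular, $\chi_j=1$ on $T_j(\beta_{1/2})$, so $\sum\chi_j\ge1$ on $V_2$. Lemma 3.1 defines a locally integrable map $Q_\varepsilon$ on $H(V_2)\supset V_1$.

*Estimates.* Let $x\in V_1$ and work in the chart $T_x$. By (3), for small $\varepsilon$ the bounds required in Lemma 3.1 hold on $\beta_1$ with $L$ depending only on $n$. The image of the vertical diameter of $\beta_{1/2}$ contains $\{0\}\times(-1/4,1/4)$.

Returning to the original coordinates, we obtain $|Q_\varepsilon(x)-P(x)|=O(\varepsilon)$ and the stated bound on the Hessians. We also obtain
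$$|Q_\varepsilon(y,z')-Q_\varepsilon(y,z)|\le C|z'-z|^{1/2}$$
for $|z'-z|<\varepsilon^2/4$. For larger increments the same inequality follows from $|Q_\varepsilon-P|=O(\varepsilon)$.

The Hessian bound makes $Q_\varepsilon$ uniformly Lipschitz along leaves. Two nearby points $x,x'\in V_0$ can be joined in $V_1$ by pieces of leaves above the segment from $y$ to $y'$, followed by a vertical segment of length $O(|x-x'|)$. This proves the $C^{1/2}$ bound. $\square$

*Proof of Theorem 2.1, statement 2:* By interpolation, the maps of Proposition 4.1 converge in $C^\alpha$ for every $\alpha<1/2$. For arbitrary $P$, mollify, take for $G$ a large multiple of $I$, and use a diagonal sequence.

For the convex assertion, put $\kappa_n=1/(3C_n)$. Replacing $P$ by $P(y,z-t|y|^2/2)+ty$, with $t>0$ small, adds $tI$ to the Antonelli matrix at corresponding points. A sufficiently fine mollification then has $A_P\succ0$ and is $2\kappa_n$-angle-bounded near $\overline{V_0}$. These changes are arbitrarily small in $C^1$. Proposition 4.1 with $G=2\kappa_nA_P$ gives $D^2g\succeq A_P/3$, and a diagonal sequence concludes. $\square$

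## 5 Symmetry Above the Exponent One Half

*Proof of Theorem 2.1, statement 3:* We may assume $\alpha<1$. It suffices to treat one entry of $W$, so put
$$\operatorname{tw}(Q):=\partial_1Q_2-\partial_2Q_1+Q_1\partial_zQ_2-Q_2\partial_zQ_1.$$
Let $Q\in C^\alpha$ be locally integrable, let $\zeta$ be a test function, and let $Q^r$ be the mollification of $Q$ at scale $r$. Then $Q^r-Q=O(r^\alpha)$ and $DQ^r=O(r^{\alpha-1})$. Integrating by parts every derivative that falls on $Q^r-Q^{r/2}$ gives
$$\Big|\int\zeta\,\big(\operatorname{tw}(Q^r)-\operatorname{tw}(Q^{r/2})\big)\Big|\le Cr^{2\alpha-1}, \tag{4}$$
where $C$ depends only on $\zeta$ and $\|Q\|_{C^\alpha}$.

We claim that $\int\zeta\operatorname{tw}(Q^r)\to0$. Put $\ell=cr^{1-\alpha}$. Using a partition of unity in $y$, write $\zeta$ as a sum of $O(\ell^{-d})$ functions $\zeta_i$. Each is supported above a ball of radius $\ell$, with centre $y_i$, and $\nabla\zeta_i=O(1/\ell)$.

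For small $r$, compactness provides leaves $g_k$ over this ball with $g_k(y_i)=kr$, for all the relevant integers $k$. The gap $b=g_{k+1}-g_k$ satisfies $|\nabla b|\le C|b|^\alpha$. Hence $r/2\le b\le2r$ if $c$ is small.

For $t\in[0,1]$, put $\gamma_t=g_k+tb$ and $E_t(y)=Q^r(y,\gamma_t)-\nabla\gamma_t$. Then $E_t=O(r^\alpha)$ and, in the sense of distributions,
$$\partial_1E_{t,2}-\partial_2E_{t,1}=\operatorname{tw}(Q^r)(y,\gamma_t)+O(r^{2\alpha-1}).$$
Test this identity against $\zeta_i(y,\gamma_t)\,b(y)$, whose gradient is $O(r^\alpha)$, and integrate in $t$. The integral of $\zeta_i\operatorname{tw}(Q^r)$ between the two leaves is $O(\ell^dr^{2\alpha})$. There are $O(\ell^{-d}r^{-1})$ such regions, which proves the claim.

Summing (4) over dyadic scales now gives $|\int\zeta\operatorname{tw}(Q^r)|\le Cr^{2\alpha-1}$, uniformly along the approximating sequence. Pass to the limit $P$, and then let $r\to0$. $\square$

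In summary: *symmetry is lost under approximation below the exponent $1/2$, and is preserved above it.*

## 6 Angle-Boundedness

Except in the last subsection, $d=2$. Put $B_r=\{|y|<r,\ |z|<r^2\}$. The main step is the following.

**Theorem 6.1** *There is $\varepsilon>0$ such that every pseudomonotone Borel map $Q:B_1\to\mathbb R^2$ with $\sup|Q-Jy|\le\varepsilon$ has, in $B_{1/2}$, cycles of length three of arbitrarily small diameter.*

We zoom in at random, renormalising the twist of $Q$ at each step. The mean curvature matrix of the current window is almost a nonnegative martingale, and its increments control the departure from $Jy$. With positive probability, the map therefore stays close to $Jy$ at every scale.

### 6.1 Frames

We use the Heisenberg product and dilations
$$(y,z)\cdot(y',z')=(y+y',\,z+z'+\langle Jy,y'\rangle),\qquad\Delta_\rho(y,z)=(\rho y,\rho^2z).$$
Note that $B_r\cdot B_s\subset B_{r+s}$ and that translations preserve Lebesgue measure. The left invariant fields $X_i=\partial_i+(Jy)_i\partial_z$ satisfy $[X_1,X_2]=2\partial_z$. Write $Xv$ for the matrix $(X_jv_i)$.

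A *frame* is a map $\Phi(y,z)=(y_0+ry,\ r^2\lambda(z+q(y)))$ from $B_1$ into $B_1$, where $r,\lambda>0$ and $q$ is a polynomial of degree at most two, with Hessian $A$. A bounded pseudomonotone Borel map $Q$ and a frame define a *state* $(v,A)$ by
$$Jy+v:=(r\lambda)^{-1}Q\circ\Phi-\nabla q.$$
For $x'=x\cdot(\xi,t)$, one computes
$$[\Phi x,\Phi x']=r^2\lambda\big(\langle v(x),\xi\rangle-t-\tfrac12A[\xi]\big). \tag{5}$$
Hence pseudomonotonicity becomes
$$\langle v(x),\xi\rangle>t+\tfrac12A[\xi]\ \Longrightarrow\ \langle v(x'),\xi\rangle>t-\tfrac12A[\xi]. \tag{6}$$

In any dimension, pseudomonotonicity says that the indicator of $\{\langle Q,\xi\rangle>t\}$ is nondecreasing in the direction $(\xi,t)$. Integrating this differential inequality over a large interval of values of $t$ gives, in distributions,
$$\operatorname{Sym}D_yQ+\tfrac12\partial_z(QQ^\top)\succeq0. \tag{7}$$
In a frame, (7) reads
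$$\operatorname{Sym}Xv+\tfrac12\partial_z(vv^\top)+A\succeq0. \tag{8}$$
Indeed, the two left sides agree up to the factor $\lambda$. This is the chain rule for smooth $Q$, and it extends by approximation in $L^2_{\rm loc}$.

**Lemma 6.1** *A distribution $U$ with $\operatorname{Sym}XU=0$ on a connected open set is a polynomial of degree at most two.*

*Proof:* Put $T=2\partial_z$ and $f=X_1U_2=-X_2U_1$. From $X_1U_1=X_2U_2=0$ we get $X_if=-TU_i$. Therefore
$$X_1^2f=X_2^2f=0,\qquad X_1X_2f=-Tf,\qquad X_2X_1f=Tf.$$
Thus $Tf=-2Tf$, so $Tf=0$ and $f$ is an affine function of $y$. It follows that $\partial_zU$ is constant and $D_yU$ is affine. $\square$

**Lemma 6.2** *Let $(v_\nu,A_\nu)$ be states with $\sup|v_\nu|\le t_\nu\to0$ and $A_\nu/t_\nu\to0$. Suppose that $v_\nu/t_\nu$ converges weakly on a connected open set $O$ to $U$, with $\operatorname{Sym}XU=0$. Then the convergence is locally uniform on $O$.*

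*Proof:* Put $E_\nu=v_\nu/t_\nu-U$, and let $L$ bound these functions. Suppose that, along a subsequence, $x_\nu\to x\in O$ and $E_\nu(x_\nu)\to p\ne0$.

Let $\xi_0$ be a positive multiple of $p$, so small that $x\cdot B_{3|\xi_0|}\Subset O$, and put $c=\langle p,\xi_0\rangle/10$. Let $\Xi$ be a small ball about $\xi_0$ with $L\operatorname{diam}\Xi<c$. For $\xi,\xi'\in\Xi$, set
$$x'=x_\nu\cdot\big(\xi,\ t_\nu(\langle U(x_\nu),\xi\rangle+7c)\big),\qquad x''=x'\cdot\big(\xi',\ t_\nu(\langle U(x'),\xi'\rangle+4c)\big).$$
The function $\langle U,\xi\rangle$ is constant along each line $s\mapsto a\cdot(s\xi,0)$. Applying (6) twice, we obtain successively, for large $\nu$,
$$\langle E_\nu(x_\nu),\xi\rangle>8c,\qquad\langle E_\nu(x'),\xi\rangle>6c,\qquad\langle E_\nu(x'),\xi'\rangle>5c,$$
$$\langle E_\nu(x''),\xi'\rangle>3c,\qquad\langle E_\nu(x''),\xi_0\rangle>2c.$$
The maps $(\xi,\xi')\mapsto x''$ converge in $C^1$ to $x\cdot(\xi+\xi',\langle J\xi,\xi'\rangle)$, which is a submersion at $(\xi_0,\xi_0)$. Their images therefore contain a fixed open set for large $\nu$. This contradicts $E_\nu\rightharpoonup0$. $\square$

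### 6.2 A Random Change of Frame

Let $\Omega=B_{1/4}$, and let $\psi$ be a smooth probability density on $\mathbb R^3$ with $\{\psi>0\}=\Omega$. Let $a_1,a_2,\dots$ be independent with density $\psi$. For $\rho\le1/16$, to be fixed below, put
$$p_j=a_1\cdot\Delta_\rho a_2\cdots\Delta_{\rho^{j-1}}a_j.$$
The densities of the $p_j$ converge uniformly to the density $\varphi$ of $p_\infty$. This density is an average of right translates of $\psi$. Hence it is smooth, with derivatives bounded independently of $\rho$, and it is supported in $B_{1/3}$. It is positive on $\Omega$, because the translations involved are arbitrarily small with positive probability.

Let $\mathcal A$ be the space of affine maps of $y$ with values in $\mathbb R^2$. Define
$$M(u):=\int\varphi\,Xu,\qquad b:=\int\varphi\,(u-M(u)y),\qquad\ell_u(y):=b+M(u)y,$$
where the first integral is understood after integration by parts. The map $u\mapsto\ell_u$ is a projection onto $\mathcal A$, bounded on $L^2(B_1)$ uniformly in $\rho$.

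For a state, put $e=\|v\|_{L^2(B_1)}$ and $s=\sup_{B_1}|v|$. When $s$ is small, one *step* is defined as follows. Draw $a$ with density $\psi$, and put $u(x)=\rho^{-1}v(a\cdot\Delta_\rho x)$ on $B_2$. Write $M(u)=N+kJ$ with $N$ symmetric, and set
$$\Theta(y,z)=\big(y,\ (1+k)z+\langle b,y\rangle+\tfrac12N[y]\big),$$
$$v'=\frac{(u-\ell_u)\circ\Theta}{1+k},\qquad A'=\frac{A+N}{1+k}. \tag{9}$$
Since $s$ is small, $\Theta(B_1)\subset B_2$. Direct substitution shows that $(v',A')$ is the state belonging to the frame $x\mapsto\Phi(a\cdot\Delta_\rho\Theta x)$. With constants depending on $\rho$,
$$|b|+|N|+|k|+e'\le Ce,\qquad s'\le C\sup_{B_{1/2}}|v|,\qquad|M(v')|\le Ce^2,\qquad\mathbb E\,M(u)=M(v). \tag{10}$$
The first two assertions are immediate. For the third, note that $M(u-\ell_u)=0$, and that composition with $\Theta$ changes the test functions defining $M$ by $O(e)$. The last holds because $a\cdot\Delta_\rho x$ has density $\varphi$ when $x$ has density $\varphi$ and is independent of $a$.

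**Lemma 6.3** *One can fix $\rho$ with the following property. If a sequence of states has $s\to0$ and $e>0$, and $v/e$ converges in $L^2_{\rm loc}(\Omega)$ to a polynomial $U$ of degree at most two, then eventually $\mathbb E\,e'^2\le e^2/4$.*

*Proof:* In this proof $C_0$ denotes constants independent of $\rho$. For small $s$,
$$e'\le C_0\operatorname{dist}_{L^2(B_2)}(u,\mathcal A).$$
If $a\in B_{1/4-3\rho}$, then $u/e$ converges in $L^2(B_2)$ to $\rho^{-1}U(a\cdot\Delta_\rho x)$, uniformly in $a$. Since $\|U\|_{L^2(\Omega)}\le1$, Taylor's formula puts this limit within $C_0\rho$ of $\mathcal A$.

For the other values of $a$, we have $e'^2\le C_0\rho^{-6}e^2$. These values have probability at most $C_0\rho^8$, because $\psi$ vanishes to infinite order on $\partial\Omega$. Hence $\limsup\mathbb E\,e'^2/e^2\le C_0\rho^2$. $\square$

From now on $\rho$ is fixed. An index $j$ denotes the quantities obtained at the $j$th step.

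**Lemma 6.4**

1. *There is $\gamma_1>0$ such that $s\le\delta\le\gamma_1$ and $e,|A|\le\gamma_1\delta$ imply $s'\le\delta$ for every $a$.*
2. *For each $\gamma>0$ there is $\beta>0$ such that $s\le\delta\le\beta$, $e\ge\gamma\delta$ and $|A|,|M(v)|\le\beta\delta$ imply $\mathbb E\,e'^2\le e^2/4$.*
3. *There is an integer $m$ such that, for all sufficiently small $s$,*
$$\mathbb E\,e_1^2\le\tfrac14e^2+\sum_{j=1}^m\mathbb E\big(2^{-j-2}e_j^2+m|N_j|^2\big).$$

*Proof:* In each case we take a sequence of counterexamples and pass to subsequences.

1) Here $v/\delta\to0$ in $L^2(B_1)$. By Lemma 6.2 the convergence is uniform on $B_{1/2}$, and (10) gives a contradiction.

2) Let $U$ be a weak limit of $v/\delta$. By (8), $\operatorname{Sym}XU$ is a positive semidefinite measure. Its integral against $\varphi$ is $\lim\operatorname{Sym}M(v)/\delta=0$, so it vanishes on $\Omega$. By Lemmas 6.1 and 6.2, $v/\delta$ converges locally uniformly on $\Omega$ to a polynomial of degree at most two. Since $\gamma\le e/\delta\le C$, Lemma 6.3 gives a contradiction.

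3) Take counterexamples with $m\to\infty$ and with $s\to0$ fast enough for $m$ steps to be defined. Then $e>0$. Since $e_1\le Ce$, failure of the inequality implies
$$\mathbb E\,e_1^2>e^2/4,\qquad\mathbb E\,e_j^2\le C2^je^2,\qquad\mathbb E|N_j|^2\le Ce^2/m\quad(j\le m). \tag{11}$$
Let $w=v/e$ converge weakly in $L^2(B_1)$ to $U$. We show that the convergence is strong in $L^2_{\rm loc}(\Omega)$ and that $\operatorname{Sym}XU=0$ on $\Omega$. This will contradict Lemmas 6.1 and 6.3.

By induction from (9),
$$v_j=(\lambda_j\rho^j)^{-1}(v-L_j)\circ\Phi_j,\qquad\lambda_j=\prod_{i\le j}(1+k_i).$$
Here $L_j\in\mathcal A$ has linear part $\sum_{i\le j}\lambda_{i-1}(N_i+k_iJ)$, and $\Phi_j$ is the composite of the first $j$ changes of coordinates. For fixed $j$, we have $\lambda_j\to1$, and $\Phi_j$ converges with its derivatives to $x\mapsto p_j\cdot\Delta_{\rho^j}x$, uniformly in the draws.

*Strong convergence.* Let $d_j(w,p)$ be the root mean square distance from $w$ to $\mathcal A$ on $p\cdot B_{\rho^j/2}$. For fixed $j$, eventually $p_j\cdot B_{\rho^j/2}\subset\Phi_j(B_1)$. Then (11) gives
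$$\mathbb E\,d_j(w,p_j)^2\le C(2\rho^2)^j,$$
with $C$ independent of $j$. On a compact set $\Omega'\subset\Omega$, the densities of $p_j$ have a common positive lower bound for large $j$. Thus, eventually,
$$\int_{\Omega'}d_j(w,p)^2\,dp\le C'(2\rho^2)^j.$$
The same bound holds for $U$ by lower semicontinuity.

By weak convergence, the orthogonal projection of $w-U$ onto $\mathcal A$ in $L^2(p\cdot B_{\rho^j/2})$ tends to zero, boundedly in $p$. Therefore
$$\limsup\int_{\Omega'}\frac1{|B_{\rho^j/2}|}\int_{p\cdot B_{\rho^j/2}}|w-U|^2\,dx\,dp\le4C'(2\rho^2)^j.$$
For large $j$, by Fubini's theorem, the double integral dominates $\int|w-U|^2$ over any given compact subset of the interior of $\Omega'$. Letting $j\to\infty$ proves strong local convergence.

*The equation.* Fix $j$. By (10), $M(v_j)=O(e^2)$. Hence
$$\operatorname{Sym}M(\rho^{-j}w\circ\Phi_j)=\sum_{i\le j}\lambda_{i-1}N_i/e+O(e),$$
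which tends to zero in mean square by (11). For each value of the draws, the left side converges to
$$\int\varphi(x)\,(\operatorname{Sym}XU)(p_j\cdot\Delta_{\rho^j}x)\,dx.$$
For large $j$, this mollification of $\operatorname{Sym}XU$ thus vanishes for almost every value of $p_j$ in $\Omega'$. Letting $j\to\infty$ gives $\operatorname{Sym}XU=0$ on $\Omega$. $\square$

### 6.3 Proof of Theorem 6.1

Fix $m$ and $\gamma_1$ from Lemma 6.4. We shall choose, in this order, a small $\gamma$, a number $\beta\le\min(1,\gamma_1)$ suitable for Lemma 6.4(2), then $\delta\ll\beta$, and finally $\varepsilon\ll\beta\delta$. The constants $C$ do not depend on these four numbers.

Start from the identity frame, so that $v_0=Q-Jy$ and $A_0=0$. Let $\tau\ge1$ be the first $j$ for which $s_j>\delta$ or $|A_j|>\beta\delta$. (The $s_j$ are suprema of jointly Borel functions, hence universally measurable.) By (10), the steps are defined up to time $\tau+m$ if $\delta$ is small.

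Let $1\le j<\tau$, and let $y_0,y_1,y_2$ be the vertices of a positively oriented equilateral triangle on the circle $|y|=1/2$. Since $\langle Jy_i,y_{i+1}\rangle=\sqrt3/8$, formula (5) shows that the points $\Phi_j(y_i,0)$ form a cycle. It lies in $B_{1/2}$. Its diameter is $O(\rho^j)$, because $r=\rho^j$, $\lambda\le2^j$ and
$$r^2\lambda\nabla q=r\,Q\circ\Phi_j-r^2\lambda(Jy+v_j).$$
It therefore suffices to show that $\tau$ is not bounded. Suppose that it is, and put
$$\Sigma:=\mathbb E\sum_{j=0}^\tau e_j^2<\infty.$$

*The matrices $A_j$.* For $j<\tau$,
$$A_{j+1}-A_j=N_{j+1}-k_{j+1}A_j+O(e_j^2). \tag{12}$$
By (10), the conditional mean of this increment is $O(|M(v_j)|+e_j^2)$. Moreover, $|M(v_0)|\le C\varepsilon$ and $|M(v_j)|\le Ce_{j-1}^2$ for $j\ge1$. The expected sum of the norms of these conditional means, over $j<\tau$, is therefore at most $C(\varepsilon+\Sigma)$.

Testing (8) against $\varphi$ gives $A_\tau\succeq-Ce_{\tau-1}^2I$. Consequently,
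$$\mathbb E|A_\tau|\le C\big(\mathbb E\operatorname{tr}A_\tau+C\Sigma\big)\le C(\varepsilon+\Sigma). \tag{13}$$
We also have $|A_j|\le C\delta$ for $j\le\tau$. Using the Frobenius inner product,
$$\mathbb E\sum_{j<\tau}|A_{j+1}-A_j|^2=\mathbb E|A_\tau|^2-2\,\mathbb E\sum_{j<\tau}\langle A_j,A_{j+1}-A_j\rangle\le C\delta(\varepsilon+\Sigma).$$
By (12), $|N_{j+1}|\le|A_{j+1}-A_j|+C\delta e_j$. Hence
$$\mathbb E\sum_{j=1}^\tau|N_j|^2\le C\delta(\varepsilon+\Sigma). \tag{14}$$

*The errors $e_j$.* For $j<\tau$ we have $|M(v_j)|\le C\max(\varepsilon,\delta^2)\le\beta\delta$. Conditionally on the first $j$ steps, apply Lemma 6.4(2) if $e_j\ge\gamma\delta$, and Lemma 6.4(3) otherwise. Then sum over $j<\tau$.

The second case may produce terms with index beyond $\tau$. There are at most $m^2$ of them, and each is at most $C\gamma^2\delta^2$ by (10). Together with (14), this gives
$$\Sigma\le C\varepsilon^2+\tfrac14\Sigma+\tfrac14\Sigma+C\delta(\varepsilon+\Sigma)+C\gamma^2\delta^2.$$
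For small $\delta$, it follows that
$$\Sigma\le C(\delta\varepsilon+\gamma^2\delta^2). \tag{15}$$

*Conclusion.* At time $\tau$, either $|A_\tau|>\beta\delta$ or $s_\tau>\delta$. In the second case $e_{\tau-1}>\gamma_1\delta$, by Lemma 6.4(1). Markov's inequality, (13) and (15) yield
$$1\le\frac{C(\varepsilon+\Sigma)}{\beta\delta}+\frac{\Sigma}{\gamma_1^2\delta^2}\le C\Big(\frac{\varepsilon}{\beta\delta}+\frac\delta\beta+\gamma^2\Big).$$
Choosing the parameters in the announced order makes the right side less than $1$, a contradiction. $\square$

### 6.4 Proof of Theorem 2.1, Statement 1

Inequality (7) passes to uniform limits, so $A_P\succeq0$. Put $\kappa^*=4/\varepsilon$, with $\varepsilon$ from Theorem 6.1, and suppose that angle-boundedness fails at $x_0=(y_0,z_0)\in V_0$. After rescaling two vectors $\xi,\eta$, we have at $x_0$
$$\langle W_P\xi,\eta\rangle=1,\qquad A_P[\xi]<\varepsilon/4,\qquad A_P[\eta]<\varepsilon/4.$$
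Let $E$ be the matrix with columns $\xi,\eta$. For $(u,s)\in B_1\subset\mathbb R^3$, put
$$T(u,s)=\big(y_0+rEu,\ z_0+r\langle P(x_0),Eu\rangle+r^2s\big),\qquad\widehat Q=r^{-1}E^\top\big(Q\circ T-P(x_0)\big).$$
The bracket of $Q$ at $Tx,Tx'$ is $r^2$ times that of $\widehat Q$ at $x,x'$. Thus $\widehat Q$ is pseudomonotone when $Q$ is, and its cycles give cycles of $Q$.

As $r\to0$, $\widehat P$ converges uniformly to $Ju+E^\top A_P(x_0)Eu$, and $\|E^\top A_P(x_0)E\|<\varepsilon/2$. Fix a small $r$, and then take an approximating map $Q$ so close to $P$ that $\sup|\widehat Q-Ju|\le\varepsilon$. By Theorem 6.1, $Q$ has arbitrarily small cycles of length three in a compact subset of $V_0$. They accumulate at a point, contrary to the hypothesis. $\square$

The theorem applies in particular to Borel selections of multivalued pseudomonotone maps.

In summary: *pseudomonotonicity, together with the absence of small cycles, bounds the asymmetry of every $C^1$ limit by an absolute multiple of its curvature.*

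## 7 The Revealed Preference Problem

For a consumer, $-\Gamma_Q$ is an inverse demand and $-f$ is a utility. Property (1) corresponds to the weak axiom of revealed preference, and a cycle violates the strong axiom. We first show that local utility maximisation does not imply the strong axiom.

**Corollary 7.1** *For $n\ge3$ goods, there is a continuous demand function $D(p,b)$, defined for all positive price vectors $p$ and budgets $b$, with the following properties.*

1. *It is homogeneous of degree zero and satisfies Walras' law and the weak axiom.*
2. *Near every $(p,b)$, it coincides with the demand of a continuous, strictly increasing, strictly quasiconcave utility on $\mathbb R^n_+$.*
3. *It has a strict revealed preference cycle of length three.*

*Proof:* Take the map $Q$ constructed for Theorem 2.2. Its leaves have the form $g+\delta'\sqrt{1+|y|^2}$, where $g$ is convex and $|\nabla g|\le L$ for a fixed $L$. Choose a basis of $\mathbb R^n$ in the cone $\{z>(L+\delta')|y|\}$. Choose an origin such that the cycle lies inside the resulting positive orthant. In these coordinates, $-\Gamma_Q$ has positive components.

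Let $D(p,b)$ be the point $x$ of the budget set such that $[x,x']\ge0$ for every $x'$ in that set. It exists by the Hartman–Stampacchia theorem [11], which solves the variational inequality of a continuous map on a compact convex set. By (1), it is unique and satisfies the weak axiom. Uniqueness and the continuity of the budget sets give continuity. Positivity of $-\Gamma_Q$ gives Walras' law, and homogeneity is clear.

Each point $x_i$ of the cycle is chosen at the prices $-\Gamma_Q(x_i)$, with the budget equal to its cost. At these prices $x_{i+1}$ is strictly cheaper. This proves 3.

For 2, take the leaves near a chosen bundle, over a closed ball $Y$. Index their convex parts $g_t$ continuously and increasingly by $t$ in a compact interval. Extend $g_t$ to $\mathbb R^d$ by
$$g_t(y)=\min_{y'\in Y}\big(g_t(y')+L|y-y'|\big),$$
and extend the family to all real $t$ by vertical translation of its first and last members. The relation
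$$u\big(y,\ g_t(y)+\delta'\sqrt{1+|y|^2}\big)=t$$
defines a utility of the required kind. For nearby budgets, the budget set lies on or below the tangent plane to the level set of $u$ at $D(p,b)$. Hence $D(p,b)$ is its unique maximiser. $\square$

Thus no condition on the germs of a continuous demand function, such as a generalised Slutsky condition, can be both necessary and sufficient for utility maximisation. Nevertheless, local utility maximisation has implications beyond the weak axiom, and finitely many observations can reveal them.

**Corollary 7.2** *There are a finite set $F\subset B_2\subset\mathbb R^3$ and a map $F\to\mathbb R^2$ satisfying (1) that has no locally convexly integrable extension to $B_2$.*

*Proof:* The map $P=Jy+\varepsilon y/2$ satisfies (1). Suppose that its restrictions to finer and finer finite nets of $B_2$ have such extensions $Q_k$. Let $x_k\to x\in\overline{B_1}$, and let $\gamma$ be a limit of the unit vectors directed by $\Gamma_{Q_k}(x_k)$.

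If $x'\in B_2$ and $\langle\gamma,x'-x\rangle>0$, pseudomonotonicity at net points tending to $x'$ gives $\langle\Gamma_P(x'),x'-x\rangle\ge0$. Letting $x'\to x$ along rays shows that $\Gamma_P(x)$ is a positive multiple of $\gamma$. Hence $Q_k\to P$ uniformly on $B_1$, which contradicts Theorem 6.1. $\square$

## 8 Conclusion

For $C^1$ fields, solvability of the convex level sets integration problem near each point is expressed by symmetry and positive semidefiniteness. For $C^1$ limits of continuous, locally solvable fields, the corresponding condition is angle-boundedness. It is necessary with an absolute constant, and it is sufficient on relatively compact convex subdomains with a small dimensional constant.

We have not matched these two constants, and our proof gives no explicit value for $\kappa^*$. The Hölder exponent $1/2$ separates loss of symmetry from its preservation. Convergence in the norm of $C^{1/2}$ itself is not settled here.
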